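# Ideal Mixed-Integer Optimization Formulations of Nearly Optimal Size for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a mixed-integer formulation of a trained tree ensemble must be if it is to be ideal, meaning that its linear relaxation has no extreme point with fractional leaf indicators. Biggs and Perakis give ideal formulations of linear size for one tree and for one feature. We extend both results to $T$ trees on $d$ features with $N$ leaves in total, and we prove matching unconditional lower bounds. For fixed $T$ and $d$, the optimal worst-case size is $N^{\omega(T,d)+o(1)}$, where $\omega(T,d)$ is given by an entropy formula. This size is nearly linear exactly when there are at most two trees or at most two features. The exponent is $3/2$ when $\min(T,d)=3$, and $7/4$ for four trees on six or more features. With any number of trees, the size is $O(N\log N)$ for two features and $\Theta(N^{d/2})$ for each fixed $d\ge3$. With any number of features, it is $N^{T-o(1)}$.

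## 1 Introduction

When the outcome of a decision is predicted by a random forest or a boosted ensemble, choosing the decision means optimizing over the trained model. Mixed-integer optimization (MIO) is a standard way to do this [1–3]. Its effectiveness depends on the size of the formulation and the tightness of its linear relaxation. The tightest formulations are the *ideal* ones, for which a linear objective can be optimized without branching.

Biggs and Perakis [1] identify two cases in which ideal formulations are small. Their main theorem treats a single tree with any number of features. Their second theorem treats any number of trees on a single feature. They also show that the first formulation stops being ideal for two trees, and the second for two features. This leaves open whether other small formulations remain ideal for larger ensembles.

### 1.1 Contributions

We determine the exponent of the smallest ideal formulation, in the worst case, for every fixed number of trees and features. The best general bound that we know from earlier work on formulations is $O(N^{\min(T,d)})$, obtained by overlaying the trees (Section 3.1). We at least halve this exponent whenever $\min(T,d)\ge2$, and we prove that the new exponent cannot be lowered. We also treat the cases where one of the two parameters is unrestricted. Table 1 lists explicit values.

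**Table 1.** Optimal exponent of $N$, with the overlay exponent in parentheses. The cases $T=1$ and $d=1$ have exponent 1 by [1].

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | fixed $d\ge6$ | $d$ unrestricted |
|---|---|---|---|---|---|---|
| $T=2$ | 1 (2) | 1 (2) | 1 (2) | 1 (2) | 1 (2) | 2 (2) |
| $T=3$ | 1 (2) | 3/2 (3) | 3/2 (3) | 3/2 (3) | 3/2 (3) | 3 (3) |
| $T=4$ | 1 (2) | 3/2 (3) | 5/3 (4) | 5/3 (4) | 7/4 (4) | 4 (4) |
| $T$ unrestricted | 1 (2) | 3/2 (3) | 2 (4) | 5/2 (5) | $d/2$ ($d$) | – |

The upper bounds turn algorithms from computational geometry and database theory into formulations. The main new work is in the lower bounds. These apply to every ideal formulation with leaf indicators, whatever its auxiliary variables, and they use no complexity assumption.

## 2 Preliminaries

### 2.1 Tree ensembles

An ensemble consists of $T$ decision trees with axis-aligned splits on a bounded box in $\mathbb R^d$. It has $N$ leaves in total, and each leaf $l$ is a full-dimensional box $\prod_i[b_{li},u_{li}]$ with score $s_l$. Features on which no tree splits are discarded, so $d<N$.

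Let $\theta_{i0}<\dots<\theta_{in_i}$ be the thresholds on feature $i$, together with the ends of its range. A *cell* is a product of intervals $[\theta_{i,j-1},\theta_{ij}]$, one for each feature. A cell $c$ lies in exactly one leaf of each tree. Let $z(c)\in\{0,1\}^N$ indicate these leaves, and let $\lambda(c)$ be the binary vector indicating the $d$ intervals of $c$. We model the set

$$\mathcal G=\{(w,z(c)) : c\text{ a cell},\ w\in c\}.$$

The prediction is then given by the equation $y=\sum_l s_lz_l$. As in [2], a point on a threshold may go to either side, provided that all trees make the same choice.

### 2.2 Mixed-integer optimization

**Definition 1.** A *formulation* is a pointed polyhedron $Q$ in the variables $w$, $z\in[0,1]^N$ and any auxiliary variables, whose points with binary $z$ project onto $\mathcal G$. It is *ideal* if $z$ is binary at every extreme point. Its *size* is its number of variables plus constraints.

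**Definition 2.** $F(N,T,d)$ is the least $M$ such that every ensemble with at most $N$ leaves, $T$ trees and $d$ features has an ideal formulation of size at most $M$. We allow $T=\infty$ or $d=\infty$.

An ideal formulation projects onto $P=\operatorname{conv}\mathcal G$. Indeed, its extreme points project into $\mathcal G$. Its recession directions have zero $z$-part, and hence zero $w$-part because $\mathcal G$ is bounded.

The size of an ideal formulation is therefore at least the *extension complexity* $\operatorname{xc}(P)$, the least number of inequalities in a polyhedron that maps affinely onto $P$. Passing to a face or an affine image does not increase $\operatorname{xc}$. We use the factorization theorem of Yannakakis [4] in the following form. If finitely many affine functions are nonnegative on $P$, then the matrix of their values at finitely many points of $P$ is a sum of at most $\operatorname{xc}(P)+1$ nonnegative matrices of rank one.

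### 2.3 Entropic width

A hypergraph $H$ has a finite vertex set $V$ and nonempty edges $E_1,\dots,E_T$ that cover $V$. A *tree decomposition* is a finite tree whose nodes carry subsets of $V$, called *bags*, such that every edge lies in a bag and the bags containing any given vertex form a subtree. Two standard facts are used below: the graph joining vertices that share a bag is chordal, and each of its cliques lies in a bag.

For a finitely supported, nonconstant random vector $(X_v)_{v\in V}$, let $h(S)$ be the entropy in bits of $(X_v)_{v\in S}$. Put

$$\operatorname{width}(h)=\min_{\text{tree decompositions}}\ \max_{\text{bags }S}h(S),\qquad \operatorname{entw}(H)=\sup_X\frac{\operatorname{width}(h)}{\max_t h(E_t)}.$$

The second quantity is the *entropic width* of Abo Khamis, Ngo and Suciu [5].

**Definition 3.** $H$ is a *$d$-chain hypergraph* if $V$ can be partitioned into at most $d$ ordered lists so that every edge meets every list in an initial segment, possibly empty. We define $\omega(T,d)$ as the supremum of $\operatorname{entw}(H)$ over $d$-chain hypergraphs with at most $T$ edges.

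A list represents the successive digits of a feature, and an edge records how many digits of each feature a tree reads. Every hypergraph with at most $d$ vertices is a $d$-chain hypergraph.

## 3 Further relevant literature

Mišić [2] introduced the formulation with binary split variables. Kim, Richard and Tawarmalani [3] relate ensembles to multilinear optimization and obtain a formulation in those variables that is ideal for a single tree. Aboulker et al. [6] bound the extension complexity of correlation polytopes of graphs in terms of treewidth. There the graph grows and the variables are binary, whereas our hypergraph is fixed and its domains grow.

Our upper bounds rest on known algorithms. The passage from dynamic programs to polyhedra is due to Martin, Rardin and Campbell [7]. The recursion in Appendix E is Chan's [8], designed for Klee's measure problem and weighted box depth. Backurs, Dikkala and Tzamos [9] prove conditional time lower bounds for weighted depth by encoding cliques with boxes, an encoding we also use. The translation between box intersections and chain hypergraphs, in both directions, follows Abo Khamis et al. [10]. Fan, Koutris and Zhao [11], building on [5], show that entropic width governs the size of tropical circuits for joins. Appendix D includes a proof of their upper bound. A lower bound for such circuits does not, however, bound general linear formulations.

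Our lower bounds use the scheme of Chan et al. [12] and Lee, Raghavendra and Steurer [13], in which a function without local certificates of nonnegativity is composed with random tables. We need a version for arbitrary correlated sets of tuples that loses only a constant factor. We obtain it from sunflowers, which Lovett et al. [14] used for other lifting theorems. The function comes from Lemma 2, a probabilistic counterpart of the results of Greco and Scarcello [15] on local consistency and tree projections. Related statements are due to Vorob'ev [16] and, for sets of bounded cardinality, to Carbonnel, Romero and Živný [17].

### 3.1 Formulation from Biggs and Perakis

Theorem 1 of [1] states that, for one tree, the system

$$\sum_l b_{li}z_l\le w_i\le\sum_l u_{li}z_l\quad(i\in[d]),\qquad \sum_lz_l=1,\qquad z\ge0\tag{1}$$

is ideal. For an ensemble, one can apply (1) to the full-dimensional intersections of $T$ leaves, one from each tree, and recover each leaf indicator as a sum. There are at most $\min(N^T,N^d)$ such intersections, so

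$$F(N,T,d)=O(N^{\min(T,d)}).\tag{2}$$

## 4 Circuit formulation

We improve on (2) by sharing work between intersections. For real leaf weights $\alpha$ and interval weights $\beta$, let

$$\Phi(\alpha,\beta)=\max_{\text{cells }c}\ \big(\alpha\cdot z(c)+\beta\cdot\lambda(c)\big).$$

A *circuit* is an acyclic directed graph whose arcs are called *wires*. Each source $g$ carries a linear form $\ell_g\cdot(\alpha,\beta)$ with integer coefficients. Every other node is a max gate or a sum gate, and one gate is the output. The size of the circuit is its number of nodes plus wires.

Introduce a variable $\varphi_e\ge0$ for each wire. Let $\operatorname{out}(g)$ be the sum of $\varphi_e$ over the wires leaving $g$, plus 1 if $g$ is the output. The polyhedron $Q^{circ}$ is defined by

$$\sum_{e\text{ entering }g}\varphi_e=\operatorname{out}(g)\qquad\text{for each max gate }g,\tag{3a}$$

$$\varphi_e=\operatorname{out}(g)\qquad\text{for each wire }e\text{ entering a sum gate }g,\tag{3b}$$

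$$(z,\lambda)=\sum_{\text{sources }g}\operatorname{out}(g)\,\ell_g,\tag{3c}$$

$$\sum_j\theta_{i,j-1}\lambda_{ij}\le w_i\le\sum_j\theta_{ij}\lambda_{ij}\qquad(i\in[d]).\tag{3d}$$

**Lemma 1.** *If a circuit of size $M$ computes $\Phi$ for all real $(\alpha,\beta)$, then $Q^{circ}$ is an ideal formulation of size $O(M+N)$. The vector $\lambda$ is also binary at its extreme points.*

The proof is in Appendix A. The split variables of [1–3] are partial sums of $\lambda$, so they are integral at extreme points as well. Choosing the circuit well gives our main result.

**Theorem 1 (Ideal formulations for tree ensembles).** *Fix $T,d\ge1$ and let $\omega=\omega(T,d)$. Then*

$$N^{\omega-o(1)}\le F(N,T,d)\le O\big(N^{\omega}\log^{dT}N\big).$$

This is proved in Appendix D. The next proposition, proved in Appendix G, evaluates the exponent.

**Proposition 1 (Values of the exponent).**

1. *$\omega(T,d)\le\max\{1,\min(T,d)/2\}$. Equality holds if $\min(T,d)\le3$, and also if $T\ge\binom d2$.*
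2. *$\omega(4,4)=\omega(4,5)=5/3$, and $\omega(4,d)=7/4$ for $d\ge6$.*
3. *$\omega(T,d)\ge\kappa_0\min(T,d)$ for an absolute constant $\kappa_0>0$.*

Thus the condition $\min(T,d)=1$ in [1] can be relaxed to $\min(T,d)\le2$ at a polylogarithmic cost. Any further relaxation raises the exponent to at least $3/2$.

### 4.1 Extensions to many trees or many features

The logarithmic factor in Theorem 1 grows with $T$. A different circuit removes all dependence on the number of trees.

**Theorem 2 (Ideal formulations for any number of trees).** *$F(N,\infty,2)=O(N\log N)$, and $F(N,\infty,d)=\Theta(N^{d/2})$ for each fixed $d\ge3$. The lower bound is attained by ensembles of $\binom d2$ trees, and also by ensembles of trees of depth two.*

The dependence on the number of features cannot be removed in the same way.

**Theorem 3 (Ideal formulations for any number of features).** *For fixed $T$, we have $N^{T-o(1)}\le F(N,T,\infty)\le O(N^T)$. For each $\varepsilon>0$ and all large $N$, size $N^{T-\varepsilon}$ is needed already with at most $N^\varepsilon$ features.*

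The proofs are in Appendices E and F. Formulation (1) has linear size however many features there are, and Theorem 3 shows that this is special to a single tree.

## 5 Lower bounds for ideal formulations

Call a family $\mathcal S$ of subsets of $V$ *insufficient* for $H$ if it is closed under subsets, contains every edge, and does not contain all the bags of any tree decomposition. A function of a tuple $\sigma=(\sigma_v)_{v\in V}$ is *$\mathcal S$-local* if it depends only on the restriction $\sigma_S$ for some $S\in\mathcal S$.

**Lemma 2.** *If $\mathcal S$ is insufficient for $H$, then there are a finite set $\Sigma$ and a nonnegative function $f(\sigma)=\sum_tf_t(\sigma_{E_t})$ on $\Sigma^V$ that is not a sum of nonnegative $\mathcal S$-local functions.*

For a finite set $J$ of tuples indexed by $V$, let $J_S$ be its set of restrictions to $S$. Define

$$P_H(J)=\operatorname{conv}\big\{(\mathbf 1[\xi_{E_t}=\zeta])_{t\in[T],\,\zeta\in J_{E_t}} : \xi\in J\big\}.$$

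**Lemma 3.** *If $\mathcal S$ is insufficient for $H$, then there is $\kappa=\kappa(H,\mathcal S)>0$ with the following property. Let $J\subseteq J'$ be finite nonempty sets of tuples. Suppose that for every $S\notin\mathcal S$, at most $\Delta$ members of $J$ have any given restriction to $S$. Then*

$$\operatorname{xc}(P_H(J'))+1\ge\kappa|J|/\Delta.$$

These lemmas are proved in Appendices B and C. Theorems 2 and 3 need only the following case, in which $f$ is explicit.

**Example 1 (Complete graphs).** Let $H$ be the complete graph on $m\ge3$ vertices. Every tree decomposition has $V$ as a bag, so the proper subsets of $V$ form an insufficient family. In Lemma 2 we can take $\Sigma=\{0,1\}$ and $f(\sigma)=(\sum_v\sigma_v-1)^2$, the function used by Fiorini et al. [18]. Indeed, in a sum of nonnegative local functions equal to $f$, some term is positive at $0$. That term ignores some coordinate $v$, so it is also positive at the $v$-th unit vector, where $f$ vanishes. This is impossible.

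Write $K(m,q)=P_H([q]^m)$. Lemma 3 with $\Delta=1$ gives

$$\operatorname{xc}(K(m,q))\ge\kappa_mq^m-1.\tag{4}$$

## 6 Conclusions and future work

We have extended the two ideal formulations of [1] to general ensembles and found the optimal exponent for every fixed $T$ and $d$. For a fixed number $d\ge3$ of features and arbitrarily many trees, the size is determined up to a constant factor.

Several questions remain. We do not have a closed form for every $\omega(T,d)$, and we do not know whether the logarithm for two features is necessary. Our lower bounds concern formulations that contain leaf indicators, as those of [1–3] do. They do not cover arbitrary encodings of the graph in $(w,y)$ alone. Finally, we have not tested the formulations computationally. The nearly linear cases suggest modeling a large ensemble by ideal formulations for pairs of trees.

## References

1. M. Biggs, G. Perakis. Tight mixed-integer optimization formulations for prescriptive trees. *Machine Learning*, 2025. arXiv:2302.14744.
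2. V. V. Mišić. Optimization of tree ensembles. *Operations Research* 68, 2020.
3. J. Kim, J.-P. P. Richard, M. Tawarmalani. A reciprocity between tree ensemble optimization and multilinear optimization. *Operations Research* 73, 2025.
4. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
5. M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive datalog have to do with one another? *PODS*, 2017.
6. P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, J. Seif. Extension complexity of the correlation polytope. *Oper. Res. Lett.* 47, 2019.
7. R. K. Martin, R. L. Rardin, B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research* 38, 1990.
8. T. M. Chan. Klee's measure problem made easy. *FOCS*, 2013.
9. A. Backurs, N. Dikkala, C. Tzamos. Tight hardness results for maximum weight rectangles. *ICALP*, 2016.
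10. M. Abo Khamis, G. Chichirim, A. Kormpa, D. Olteanu. The complexity of Boolean conjunctive queries with intersection joins. *PODS*, 2022.
11. A. Z. Fan, P. Koutris, H. Zhao. Tight bounds of circuits for sum-product queries. *PODS*, 2024.
12. S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63, 2016.
13. J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
14. S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. *ITCS*, 2022.
15. G. Greco, F. Scarcello. Tree projections and structural decomposition methods: the power of local consistency and larger islands of tractability. arXiv:1205.3321.
16. N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory Probab. Appl.* 7, 1962.
17. C. Carbonnel, M. Romero, S. Živný. The complexity of general-valued CSPs seen from the other side. *FOCS*, 2018.
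18. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.
19. B. Herwig, D. Lascar. Extending partial automorphisms and the profinite topology on free groups. *Trans. Amer. Math. Soc.* 352, 2000.
20. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
21. M. Grohe, D. Marx. On tree width, bramble size, and expansion. *J. Combin. Theory Ser. B* 99, 2009.

## Appendix A: Proof of Lemma 1

Let $\Pi$ be the set of $\varphi\ge0$ satisfying (3a) and (3b). It is bounded, by induction in reverse topological order.

Given costs $\gamma_e$ on the wires, put $\operatorname{val}(g)=0$ at the sources. At a gate $g$, let $\operatorname{val}(g)$ be the maximum or the sum, according to its type, of $\gamma_e+\operatorname{val}(g')$ over the entering wires $e=(g',g)$. For $\varphi\in\Pi$ and every gate $g$,

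$$\sum_{e=(g',g)}\varphi_e\big(\gamma_e+\operatorname{val}(g')\big)\le\operatorname{out}(g)\operatorname{val}(g).$$

Summing over the gates and cancelling gives $\gamma\cdot\varphi\le\operatorname{val}(\text{output})$. Equality holds for the integral point of $\Pi$ that uses a single maximizing wire at each max gate. Hence all vertices of $\Pi$ are integral.

Now take $\gamma_e=\ell_g\cdot(\alpha,\beta)$ on the wires leaving a source $g$, and $\gamma_e=0$ elsewhere. Then $\operatorname{val}(\text{output})=\Phi(\alpha,\beta)$. So the image of $\Pi$ under (3c) has the same support function as $\operatorname{conv}\{(z(c),\lambda(c))\}$, and the two sets are equal. A vertex of $\Pi$ maps to an integer point of this 0/1 polytope, hence to $(z(c),\lambda(c))$ for some cell $c$. At such a point, (3d) says that $w\in c$. In particular, every point of $\mathcal G$ is attained.

Take any point of $Q^{circ}$, and let $\tau_i\in[0,1]$ be the relative position of $w_i$ between its bounds in (3d). Write $\varphi$ as a convex combination of vertices of $\Pi$, and extend each vertex to a point of $Q^{circ}$ using the same $\tau_i$. The given point is the same convex combination of these extensions. Therefore $(z,\lambda)$ is binary at all extreme points.

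If the given point has binary $z$, all the extensions with positive weight have this same $z$. Then $w$ lies in the intersection of the selected leaves, which is the union of the cells with $z(c)=z$. So $(w,z)\in\mathcal G$. ∎

## Appendix B: Proof of Lemma 2

We use the following result of Herwig and Lascar [19, Theorem 3.2]. A homomorphism is a map, not necessarily injective, that preserves the relations.

> Let $H$ and $A$ be finite structures in a finite relational language, and let $p_1,\dots,p_r$ be isomorphisms between induced substructures of $A$. Suppose that $A$ is an induced substructure of a possibly infinite structure $M$, that each $p_i$ extends to an automorphism of $M$, and that there is no homomorphism $H\to M$. Then there is a finite structure $M$ with the same three properties.

**The finite data.** Use one relation $R_t$ for each edge, with coordinates indexed by $E_t$. Regard $H$ as the structure on $V$ in which $R_t$ consists of the single tuple $(v)_{v\in E_t}$.

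Let $A$ have the elements $(S,v)$ with $v\in S\in\mathcal S$. Let $R_t$ hold on $((S,v))_{v\in E_t}$ whenever $E_t\subseteq S$. For distinct $S,S'\in\mathcal S$, the map $p_{SS'}:(S,v)\mapsto(S',v)$, defined for $v\in S\cap S'$, is an isomorphism between induced substructures.

**An infinite extension.** Let $G$ be the free group with one generator $g_{SS'}$ for each such ordered pair. Form a graph $\mathcal F$ on $G\times\mathcal S$ by joining $(g\,g_{SS'},S)$ to $(g,S')$, for all $g\in G$ and all pairs. Forgetting the second coordinate maps the edges of $\mathcal F$ bijectively to those of the Cayley tree of $G$. A tree has no closed trail. Hence $\mathcal F$ is a forest, and the nodes $(1,S)$ lie in different components.

Let $\mathcal F_v$ be the subforest induced by the nodes $(g,S)$ with $v\in S$. The elements of $M$ are the pairs consisting of a vertex $v$ and a component of $\mathcal F_v$. Write $[g,S,v]$ for the pair whose component contains $(g,S)$. Let $R_t$ hold on $([g,S,v])_{v\in E_t}$ whenever $E_t\subseteq S$.

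Every related tuple lies within one component of $\mathcal F$. So $(S,v)\mapsto[1,S,v]$ embeds $A$ as an induced substructure. Left multiplication by $g_{SS'}$ is an automorphism of $M$. It extends $p_{SS'}$, because $[g_{SS'},S,v]=[1,S',v]$ for $v\in S\cap S'$.

Suppose that there were a homomorphism $H\to M$. Since the edges cover $V$, it sends each $v$ to a component $C_v$ of $\mathcal F_v$. For each $t$, the subtrees $C_v$ with $v\in E_t$ have a common node. Give the node $(g,S)$ the bag $\{v:(g,S)\in C_v\}$, which is a subset of $S$. Add edges to make $\mathcal F$ a tree, and keep a finite subtree containing a common node for each $t$. This is a tree decomposition with all bags in $\mathcal S$, a contradiction.

**The function.** By the quoted theorem, we may now replace $M$ by a finite structure. Let $\Sigma$ be its domain, and put

$$f(\sigma)=\#\{t:\sigma_{E_t}\notin R_t\}-1.$$

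This function has the required form. It is nonnegative because there is no homomorphism $H\to M$.

Let $\rho$ be a uniformly random automorphism of $M$. For $S\in\mathcal S$, let $\mu_S$ be the law of $(\rho(S,v))_{v\in S}$. Composing $\rho$ with an extension of $p_{SS'}$ preserves its distribution, so $\mu_S$ and $\mu_{S'}$ have the same marginal on $S\cap S'$. Also, $\mu_{E_t}$ is supported on $R_t$.

Fix $o\in\Sigma$. The products $\prod_{v\in U}\mathbf 1[\sigma_v=s_v]$, with $U\subseteq V$ and all $s_v\ne o$, form a basis of the functions on $\Sigma^V$. Define a linear functional $\Lambda$ by sending such a product to $\mu_U(s)$ if $U\in\mathcal S$, and to 0 otherwise.

For $S\in\mathcal S$, a function of $\sigma_S$ uses only products with $U\subseteq S$. By consistency of the marginals, $\Lambda$ returns its expectation under $\mu_S$. Thus $\Lambda$ is nonnegative on nonnegative local functions, whereas $\Lambda(f)=-1$. ∎

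## Appendix C: Proof of Lemma 3

Let $n=|V|$, and take $f$ and $\Sigma$ from Lemma 2. The sums of nonnegative local functions form a finitely generated cone that does not contain $f$. Take a function separating $f$ from this cone, add a small positive constant to it, and rescale. This gives $D:\Sigma^V\to[-1,1]$ and $\delta,\eta>0$ such that, for uniform $\sigma$,

$$\mathbb E[D(\sigma)\mid\sigma_S]\ge\delta\quad(S\in\mathcal S),\qquad\mathbb E[D(\sigma)f(\sigma)]=-\eta.\tag{5}$$

For each $v$ and each value $s$ occurring in coordinate $v$ of $J'$, choose $a_v(s)\in\Sigma$ uniformly and independently. Write $a(\xi)=(a_v(\xi_v))_{v\in V}$, and let $x^-=\max(-x,0)$.

**Claim.** There is a constant $C$, depending only on $n$ and $\delta$, such that every $Y\subseteq J$ satisfies

$$\mathbb E_a\Big[\Big(\sum_{\xi\in Y}D(a(\xi))\Big)^{-}\Big]\le C\Delta.\tag{6}$$

A *sunflower with core $S$* is a set of tuples that agree on $S$ and are pairwise different in every other coordinate. A single tuple counts as a sunflower with empty core. The lemma of Erdős and Rado [20], applied to the sets $\{(v,\xi_v):v\in V\}$, shows that any set of more than $n!(m-1)^n$ tuples contains a sunflower with $m$ members.

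Consider any $j\ge1$ tuples of $J$. Each agrees with at most $2^n\Delta$ tuples of $J$ on some set outside $\mathcal S$. This count includes the tuple itself, since $V\notin\mathcal S$. A greedy choice therefore gives at least $j/(2^n\Delta)$ tuples, no two of which agree on such a set. Among them is a sunflower with core in $\mathcal S$ and at least $(j/B)^{1/n}$ members, where $B=2^nn!\,\Delta$. Partition $Y$ by repeatedly removing such a sunflower from the tuples that remain.

Consider one of these sunflowers, with $m$ members, and condition on the values of $a$ at its core. The $m$ variables $D(a(\xi))$ are then independent and lie in $[-1,1]$. By (5), each has mean at least $\delta$. By Hoeffding's inequality, their sum is negative with probability at most $e^{-\delta^2m/2}$. Its expected negative part is thus at most $me^{-\delta^2m/2}$, which we charge equally to the $m$ members.

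Number the tuples of $Y$ in reverse order of removal. Tuple $j$ was removed when at least $j$ tuples remained. Since the negative part is subadditive, the left side of (6) is at most

$$\sum_{j\ge1}e^{-\delta^2(j/B)^{1/n}/2}\le B\int_0^\infty e^{-\delta^2u^{1/n}/2}\,du=C\Delta.$$

This proves the claim.

For each $a$, the linear function with coefficient $f_t(a(\zeta))$ in coordinate $(t,\zeta)$ takes the value $f(a(\xi))\ge0$ at the point of $P_H(J')$ given by $\xi$. So it is nonnegative on $P_H(J')$. The factorization theorem gives

$$f(a(\xi))=\sum_{k=1}^{r}u_k(a)v_k(\xi)\qquad(\xi\in J),$$

with $u_k,v_k\ge0$ and $r\le\operatorname{xc}(P_H(J'))+1$. Scale so that $\max_\xi v_k(\xi)=1$. Then $u_k\le\max f$.

Since $v_k(\xi)=\int_0^1\mathbf 1[v_k(\xi)>\tau]\,d\tau$, applying (6) to the level sets of $v_k$ gives

$$\mathbb E_a\Big[u_k(a)\sum_{\xi\in J}v_k(\xi)D(a(\xi))\Big]\ge-C\Delta\max f.$$

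Each $a(\xi)$ is uniform on $\Sigma^V$, so by (5) the left sides sum over $k$ to $-\eta|J|$. Hence $r\ge\eta|J|/(C\Delta\max f)$. ∎

## Appendix D: Proof of Theorem 1

### D.1 Upper bound

By Lemma 1, it suffices to build a circuit for $\Phi$.

**Reduction to chain hypergraphs.** Number the intervals of each feature in increasing order by binary strings of length $L=\lceil\log_2N\rceil$. A string of length at most $L$ represents the dyadic interval of its extensions. Each side of a leaf is the disjoint union of its maximal dyadic subintervals, and there are at most two of each length.

Taking products divides each leaf into *pieces*. The *shape* of a piece is its vector of $d$ string lengths. The maxima of $\beta_{ij}$ over all dyadic intervals can be computed bottom-up by a circuit of size $O(N)$.

Fix one shape for each tree. There are at most $(L+1)^{dT}$ choices. For each feature $i$, order the trees by nondecreasing string length, and let $\pi_i(t)$ be the position of tree $t$. These lengths cut a string into $T$ consecutive, possibly empty substrings, which we index by $(i,1),\dots,(i,T)$. The edges $E_t=\{(i,j):j\le\pi_i(t)\}$ define a $d$-chain hypergraph on $V=[d]\times[T]$.

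The pieces of tree $t$ with the chosen shape form a set $R_t$ of at most $2^dN$ tuples indexed by $E_t$. Pieces taken one from each $R_t$ share a cell exactly when they are the restrictions of a tuple in

$$J=\{\xi:\xi_{E_t}\in R_t\text{ for all }t\}.$$

In that case, side $i$ of their intersection is side $i$ of the piece with $\pi_i(t)=T$.

For a piece $\zeta\in R_t$ of a leaf $l$, put

$$\psi_t(\zeta)=\alpha_l+\sum_{i:\,\pi_i(t)=T}\ \max_{j\in\text{side }i\text{ of }\zeta}\beta_{ij}.$$

Then $\sum_t\psi_t(\xi_{E_t})$ is the best objective value of a cell in the intersection given by $\xi$. Every cell lies in such an intersection for some choice of shapes. It therefore suffices, for each choice with $J\neq\emptyset$, to compute

$$\max_{\xi\in J}\sum_t\psi_t(\xi_{E_t})\tag{7}$$

by a circuit of size $O(N^\omega)$. We follow [5, 11].

**A small set of representatives.** Call a family $\mathcal B$ of subsets of $V$ *blocking* if it contains a bag of every tree decomposition. For each blocking family, choose a maximal set $J^{\mathcal B}\subseteq J$ whose members have pairwise different restrictions to every $S\in\mathcal B$.

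The uniform distribution on $J^{\mathcal B}$ has $h(S)=\log_2|J^{\mathcal B}|$ for all $S\in\mathcal B$, and $h(E_t)\le\log_2(2^dN)$ for all $t$. Hence $|J^{\mathcal B}|\le(2^dN)^\omega$. The union $J^*$ of these boundedly many sets has size $O(N^\omega)$.

For $\xi\in J$, the family $\mathcal B=\{S:\xi_S\notin J^*_S\}$ is not blocking, since otherwise $\xi$ could be added to $J^{\mathcal B}$. So some tree decomposition has $\xi_S\in J^*_S$ for all its bags $S$. Conversely, any tuple with this property belongs to $J$, because every edge lies in a bag.

**Dynamic programming.** Fix one rooted tree decomposition for each possible set of bags, and assign each edge to a bag containing it. For each bag $S$ and each $\zeta\in J^*_S$, create a sum gate. Its inputs are the terms $\psi_t(\zeta_{E_t})$ assigned to that bag, and one max gate for each child bag $S'$. An empty sum is a zero source.

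The max gate for $S'$ ranges over the sum gates of the tuples in $J^*_{S'}$ that agree with $\zeta$ on $S\cap S'$. Such tuples exist because both tables are restrictions of $J^*$. The max gate is shared by all $\zeta$ with the same restriction to $S\cap S'$, so the size is $O(|J^*|)$.

Maximizing at the root gives the maximum of the objective in (7) over the tuples with $\xi_S\in J^*_S$ for all bags. Maximizing over the boundedly many decompositions gives (7).

### D.2 Lower bound

For one tree with $N$ leaves, $P$ projects onto a simplex with $N$ vertices, so $\operatorname{xc}(P)\ge N-1$. This settles the case $\omega=1$.

Otherwise fix $\varepsilon>0$. Choose a $d$-chain hypergraph $H$ with at most $T$ edges and a random vector $X$ such that $k=\operatorname{width}(h)$ and $h_0=\max_th(E_t)$ satisfy $k/h_0>\max(1,\omega-\varepsilon)$. By continuity, we may assume that the probabilities are rational. The family $\mathcal S=\{S:h(S)<k\}$ is insufficient for $H$.

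**The tuples.** Let $m$ be a multiple of the common denominator of the probabilities. Let $J$ be the set of $V\times m$ arrays whose columns have empirical distribution equal to the law of $X$. We view an array as the tuple of its rows. The standard estimate for multinomial coefficients gives

$$2^{mh(S)-O(\log m)}\le|J_S|\le2^{mh(S)}.$$

Column permutations act transitively on $J$, so every member of $J_S$ has exactly $|J|/|J_S|$ extensions in $J$. By Lemma 3, every finite $J'\supseteq J$ satisfies

$$\operatorname{xc}(P_H(J'))+1\ge\kappa\min_{S\notin\mathcal S}|J_S|\ge2^{mk-O(\log m)}.\tag{8}$$

**The ensemble.** Use one feature for each list $V_i$ of $H$. On this feature, place one unit interval for each possible value of the rows $(\xi_v)_{v\in V_i}$, in lexicographic order. Unit cubes now correspond to arrays.

Since $E_t$ meets each list in an initial segment, the cubes with $\xi_{E_t}=\zeta$ form a box. For fixed $t$, the sides of two such boxes in any feature are equal or have disjoint interiors.

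Tree $t$ first isolates the feature-1 sides of the boxes with $\zeta\in J_{E_t}$. Within each of these it isolates the feature-2 sides of the boxes lying there, and so on. After at most $2d|J_{E_t}|$ splits, each of these boxes is a leaf. The ensemble thus has $O(2^{mh_0})$ leaves.

Setting $z_l=0$ for all other leaves defines a face of $P$. This face projects onto $P_H(J')$, where

$$J'=\{\xi:\xi_{E_t}\in J_{E_t}\text{ for all }t\}\supseteq J.$$

Given $N$, take the largest admissible $m$ for which our bound on the number of leaves is at most $N$. Then $2^{mh_0}=\Theta(N)$, and (8) gives $F(N,T,d)\ge N^{k/h_0-o(1)}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## Appendix E: Proof of Theorem 2

### E.1 Upper bound

We express Chan's recursion [8] as a circuit and apply Lemma 1. Fix $d\ge2$. A *subproblem* consists of:

- a box $\Gamma$ that is a union of cells;
- a division of each side of $\Gamma$, at thresholds, into *blocks*, with a circuit node $\gamma_{iI}$ for each block $I$ of side $i$;
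- a list of leaves, none of which has a bound in the interior of a block.

Its value is the maximum, over the cells $c\subseteq\Gamma$, of the sum of $\alpha_l$ over listed leaves containing $c$, plus the $d$ terms $\gamma_{iI}$ for the blocks containing the sides of $c$. Initially $\Gamma$ is the whole domain, the blocks are single intervals, $\gamma=\beta$, and all leaves are listed. This subproblem has value $\Phi$.

**Simplifying.** Delete the leaves that contain no cell of $\Gamma$. Say that a leaf *cuts* feature $i$ if one of its bounds lies in the interior of side $i$ of $\Gamma$. Assign each leaf that cuts exactly one feature to that feature, and each leaf that cuts none to feature 1.

For each block $I$ of side $i$, add to $\gamma_{iI}$ a source carrying $\sum\alpha_l$, where the sum is over the leaves assigned to $i$ whose $i$-th side contains $I$. Delete the assigned leaves. Then merge each run of blocks not separated by a bound of a remaining leaf, using a max gate.

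These steps preserve the value, and their cost is linear in the number of blocks. If no leaf remains, each side is a single block and one sum gate gives the value.

**Splitting.** Otherwise, define a *ridge* to be a remaining leaf together with two of its bounds, on different features, that are both interior to the corresponding sides of $\Gamma$. Every remaining leaf has a ridge.

At recursion depth $k$, put $r_i=(i-1-k)\bmod d$, and call the feature with $r_i=0$ *current*. A ridge on features $i,j$ has weight $2^{(r_i+r_j)/d}\in[1,4)$. Let $W$ be the total weight. The simplified subproblem has at most $W$ leaves, and hence $O(W)$ blocks.

Split $\Gamma$ on the current feature at a weighted median of the positions of the ridges involving that feature. This is a block boundary. Both halves inherit their blocks and the list of leaves, and a max gate combines their values. If no ridge involves the current feature, pass the subproblem unchanged to depth $k+1$.

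**Size.** Every ridge of a child is a ridge of its parent. If a ridge does not involve the current feature, its weight is multiplied by $2^{-2/d}$. The weights of the other ridges are multiplied by $2^{1-2/d}$, but each child receives at most half of their total. So $W$ is multiplied by at most $2^{-2/d}$ at each level.

Initially $W\le W_0=O(N)$, and a subproblem with $W<1$ has no leaves. The total size is therefore

$$O\Big(N+\sum_{0\le k\le(d/2)\log_2W_0}2^k\,W_0\,2^{-2k/d}\Big).$$

This is $O(N\log N)$ for $d=2$ and $O(N^{d/2})$ for $d\ge3$.

### E.2 Lower bound

On $[0,q]^d$, take one tree for each pair of features, dividing that pair into a $q\times q$ unit grid. There are $\binom d2q^2$ leaves, and $P$ projects onto $K(d,q)$. By (4), $\operatorname{xc}(P)=\Omega(q^d)=\Omega(N^{d/2})$.

Alternatively, for each $i<j$ and $r,s\in[q-1]$, take the tree that splits on $w_i\le r$ and then, in both branches, on $w_j\le s$. This ensemble also has $O(q^2)$ leaves. The indicator of every grid square is a linear combination of its leaf indicators, so the same bound applies. ∎

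## Appendix F: Proof of Theorem 3

The upper bound is (2). For the lower bound, fix $k\ge3$ and put $m=Tk$. Use $m$ *selector* features with range $[0,q]$, and let each tree own $k$ of them. For each pair $u<v$ in $[m]$ and each $r,s\in[q]$, add a feature $w_{uvrs}\in[0,2]$.

Each tree first divides its selectors into $q^k$ unit boxes, one for each assignment $\zeta$ of values in $[q]$ to those selectors. Say that $\zeta$ *contradicts* $(u,v,r,s)$ if it assigns $u$ a value other than $r$, or assigns $v$ a value other than $s$. Below the box for $\zeta$, place a path of splits $w_{uvrs}\le1$, one for each contradicted quadruple. Mark the leaf at which all these conditions hold. The ensemble has $O(q^{k+2})$ leaves and $O(q^2)$ features.

Consider the face of $P$ on which $z_l=0$ for all unmarked leaves. It is the convex hull of one box for each $\xi\in[q]^m$. In the box for $\xi$, the feature $w_{uvrs}$ ranges over

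$$\big[0,\ 1+\mathbf 1[\xi_u=r,\ \xi_v=s]\big].$$

On each box we have $\sum w_{uvrs}\le\binom m2(q^2+1)$, with equality exactly when all these features are at their upper bounds. Imposing equality thus defines a smaller face, which projects onto a translate of $K(m,q)$.

By (4), $\operatorname{xc}(P)=\Omega(q^{Tk})$. Taking $q=\Theta(N^{1/(k+2)})$ gives the bound $\Omega(N^{Tk/(k+2)})$ with $O(N^{2/(k+2)})$ features. Choose $k$ large in terms of $T$ and $\varepsilon$. ∎

## Appendix G: Proof of Proposition 1

The function $\omega$ is nondecreasing in both arguments. It is at least 1, since every edge lies in a bag. For the upper bounds, scale $h$ so that $\max_th(E_t)=1$. Let $V'$ be the set of vertices lying in at least two edges, and put $A_t=E_t\cap V'$.

**Part 1.** The star with center $V'$ and leaves $E_t$ is a tree decomposition. The sets $A_t$ cover each vertex of $V'$ at least twice, so Shearer's inequality gives $2h(V')\le\sum_th(A_t)\le T$. Hence $\omega\le\max(1,T/2)$. Comparing the lower bound of Theorem 1 with the upper bound of Theorem 2 gives $\omega\le\max(1,d/2)$.

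Independent fair bits on the complete graph with $m\ge2$ vertices show that $\omega(\binom m2,m)\ge m/2$. Taking $m=3$ and $m=d$ gives the stated cases of equality.

**Part 2, upper bounds.** Repeat an edge if necessary so that there are exactly four, and suppose that $k=\operatorname{width}(h)>1$.

Each partition of $[4]$ into pairs $\{s,t\}$ and $\{u,v\}$ gives a tree decomposition. It has adjacent bags $A_s\cup A_t$ and $A_u\cup A_v$, with $E_s,E_t$ attached to the first and $E_u,E_v$ attached to the second. So each of the three partitions contains a pair $\{s,t\}$ with

$$h(A_s\cup A_t)\ge k,\qquad h(A_s\cap A_t)\le2-k,$$

where the second inequality follows from the first by submodularity. Up to relabeling, the three pairs are either $12,13,14$ or $23,24,34$.

In the first case, $A_1\cup A_2\subseteq A_2\cup(A_1\cap A_3)\cup(A_1\cap A_4)$. Thus $k\le1+2(2-k)$, so $k\le5/3$.

In the second case,

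$$V'\subseteq A_1\cup(A_2\cap A_3)\cup(A_2\cap A_4)\cup(A_3\cap A_4).\tag{9}$$

Thus $k\le h(V')\le1+3(2-k)$, so $k\le7/4$.

Suppose that we are in the second case and $d\le5$. Along each list, the sets $\{t:v\in E_t\}$ are nested. So at least one of the six pairs in $[4]$ is not of this form for any vertex $v$. By symmetry, this pair is $34$ or $12$.

- If it is $34$, the last term of (9) can be dropped, and $k\le5/3$.
- If it is $12$, then $A_2\cup A_3\subseteq A_3\cup(A_2\cap A_4)$, and $k\le3/2$.

**Part 2, lower bounds.** For $d=4$, take vertices $v_0,v_1,v_2,v_3$ with independent variables of entropies $2,1,1,1$. Use the edges $\{v_1,v_2,v_3\}$ and $\{v_0,v_i\}$ for $i=1,2,3$. Each edge has entropy 3. Any two vertices share an edge, so some bag contains all four and has entropy 5. Hence $\omega(4,4)\ge5/3$.

For $d=6$, take the six pairs in $[4]$ as vertices, and let $E_t$ consist of the pairs containing $t$. Let $(X_{12},X_{13},X_{14})$ be uniform on the triples in $\mathbb Z_4^3$ with sum zero. Let the other three variables be further independent fair bits. Each edge has entropy 4.

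In any tree decomposition, only complementary pairs can fail to share a bag. Two such failures would give a chordless four-cycle in the graph of vertices sharing a bag, so there is at most one. Hence, for some $t\in\{2,3,4\}$, all vertices other than $1t$ lie in a common bag. Since $X_{1t}$ is determined by the other variables, this bag has entropy 7. So $\omega(4,6)\ge7/4$.

**Part 3.** Cubic expanders exist for every large even number $n$ of vertices, and they have treewidth $\Omega(n)$ [21]. Take the largest even $n$ with $n\le d$ and $3n/2\le T$. With independent fair bits at the vertices, every edge has entropy 2 and $\operatorname{width}(h)=\Omega(n)$. Bounded values of $\min(T,d)$ are covered by $\omega\ge1$. ∎
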